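\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}

\title{An Elementary Validity Proof for\\
Hierarchical Probabilistic Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forecasts of distributed energy adoption need prediction intervals that are
valid for each circuit and remain valid when summed over a substation. Zhou
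and Zhu give such a guarantee under strong mixing, by way of a uniform
deviation bound for the empirical distribution function. In this paper, we
give a self-contained proof of about half a page, which applies Chebyshev's
inequality at one deterministic threshold. It allows tied scores, removes a
logarithmic factor, and at every sample size improves on the bound that the
original argument supports. The constant printed in the original theorem is
an approximation of that bound, and we show that the printed statement is
false in some boundary cases. We recover the printed constant under explicit
conditions that exclude them.
\end{abstract}

\section{Introduction}

Utilities plan for rooftop solar and other distributed energy resources at
two scales: individual circuits, and the substations that feed them.
Hierarchical Probabilistic Conformal Prediction (\texttt{HPCP}), due to
\citet{zz}, produces one interval per circuit in such a way that the summed
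intervals also cover the substation totals. Their main result, Theorem~5.1,
states that both guarantees hold for strongly mixing residuals once the
nominal miscoverage is lowered by a margin of order
$(\log n)^{2/3}n^{-1/3}$, where $n$ is the calibration size.

The original proof has two layers. The first reduces substation coverage to
a statement about a scalar score, using a lemma on the affiliation matrix and
a minimax inequality. The second evaluates the empirical distribution
function of the scores at the test score. Because that point is random and
depends on the calibration data, the argument controls the error at all
points at once. This takes a maximal inequality for mixing empirical
processes, which is imported from the literature.

In this paper, we compare both the test score and the calibration quantile
with a fixed population quantile. Coverage can fail only if the first lies
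above it or the second lies below it. The first event is controlled by the
definition of a quantile, and the second by the variance of one count. The
hierarchy is handled by a deterministic implication. The maximal inequality,
the matrix lemma and the minimax step all disappear, and the entire proof is
Appendix~\ref{app:main}.

The original theorem cannot be proved word for word, because it has
counterexamples. Our bound implies, for all parameter values, the version
that its proof supports. It also gives the printed level whenever that level
is not truncated or otherwise degenerate, $n\ge2$, the target coverage is at
least one half, and the bound $W$ on the mixing sum is at least $1/4$. A
separate argument, which the main proof does not use, treats very small $W$,
where the original argument does not yield the printed constant.

Section~\ref{sec:lit} discusses earlier work. Sections~\ref{sec:setup}
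and~\ref{sec:method} recall the objective and the method.
Section~\ref{sec:theory} states the results, and the appendices prove them.

\section{Related Works}
\label{sec:lit}

Three lines of work bear on this paper: uniform bounds under strong mixing,
arguments at a single threshold, and comparisons with independent data.

For the uniform bound, \citet{zz} cite Lemma~B.11 of \citet{xjx}, which
follows Corollary~2 of \citet{xx}. Both rest on the maximal inequality in
Proposition~7.1 of \citet{rio17}, which is the source of the logarithm. We
know of no other proof of the \texttt{HPCP} guarantee, and we use none of
these results.

Bounding a sample quantile by counting the observations below a fixed point
is classical \citep[Section~2.3]{serfling}. Two papers on conformal
prediction are closest to ours. First, \citet{oliveira} reduce marginal
coverage to concentration of the empirical distribution function at one
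point, and verify this for $\beta$-mixing data by blocking and Bernstein's
inequality. Step~2 of our proof is this reduction, written so as to allow
ties. Second, Theorem~1(i) of \citet{zcw} bounds the coverage error by
$2/n+3(\Theta^2/4n)^{1/3}$, where $\Theta$ is a sum of functional dependence
measures. That bound has the same form as ours, and we claim no priority for
the logarithm-free rate or for balancing a quantile shift against a
second-moment tail. Neither the $\beta$-mixing result nor this one covers the
present setting: $\beta$-mixing is more restrictive than strong mixing, and
\citet{zcw} assume a different dependence condition and continuously
distributed scores, whereas \texttt{HPCP} scores are integers.

Finally, \citet{bp} obtain sharp coverage bounds under $\beta$-mixing whose
loss vanishes for independent data. Our supplementary
Proposition~\ref{prop} has the latter property under strong mixing. It uses
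Lindeberg's replacement method with a telescoped covariance, as in
\citet{rio95}.

\section{Problem Setup}
\label{sec:setup}

Circuits $1,\dots,K$ are partitioned into nonempty groups $G_1,\dots,G_R$,
one per substation. These are the supports of the columns of the affiliation
matrix of \citet{zz}. Write $Y_{j,k}$ for the installation count on circuit
$k$ in time window $j$. Given $\alpha\in(0,1)$ and calibration windows
$1,\dots,n$, one seeks bounds $\hat L_k,\hat U_k$ with
\begin{align}
\PP\bigl(\hat L_k\le Y_{n+1,k}\le\hat U_k\bigr)&\ge1-\alpha,
  && k=1,\dots,K, \label{eq:circ}\\
\PP\Bigl(\sum_{k\in G_r}\hat L_k\le\sum_{k\in G_r}Y_{n+1,k}
  \le\sum_{k\in G_r}\hat U_k\Bigr)&\ge1-\alpha,
  && r=1,\dots,R. \label{eq:sub}
\end{align}

\section{Methodology}
\label{sec:method}

We analyze \texttt{HPCP} with the empirical quantile, as the original theorem
does. In each window $j$, a fitted model supplies simulated count vectors
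$\tilde y_j^{(1)},\dots,\tilde y_j^{(M)}$. Fix a substation $r$. The method
assigns to all of its circuits the same non-conformity score,
\[
e_j=\min_{1\le m\le M}\ \max_{k\in G_r}\
  \bigl|Y_{j,k}-\tilde y^{(m)}_{j,k}\bigr|.
\]
Let $e_{(1)}\le\dots\le e_{(n)}$ be the ordered calibration scores. For a
nominal miscoverage $\hat\alpha\in[0,1)$, the upper empirical
$\hat\alpha$-quantile is $\hat Q=e_{(\lceil n(1-\hat\alpha)\rceil)}$, and the
output is
\[
\hat L_k=\min_m\tilde y^{(m)}_{n+1,k}-\hat Q,\qquad
\hat U_k=\max_m\tilde y^{(m)}_{n+1,k}+\hat Q,\qquad k\in G_r.
\]
A quantile convention that selects a higher rank only widens the intervals,
so our lower bounds on coverage apply to it as well.

\section{Theoretical Guarantees}
\label{sec:theory}

We first state the coverage bound, and then deduce from it the nominal level
of \citet{zz}.

\subsection{Coverage Validity}

\begin{assumption}[Strong Mixing]
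\label{ass}
The residual arrays $Z_j=(Y_{j,k}-\tilde y^{(m)}_{j,k})_{k,m}$ form a
stationary sequence with $\sum_{j\ge1}w_j\le W$. Here $w_j$ is the supremum
of $|\PP(A\cap B)-\PP(A)\PP(B)|$ over all $z$, all $A\in\sigma(Z_i:i\le z)$
and all $B\in\sigma(Z_i:i\ge z+j)$.
\end{assumption}

This is Assumption~1 of \citet{zz}, read as their proof uses it: jointly over
the $M$ simulations, and with the test window included. They take a limit
in $z$, which equals the supremum by stationarity.

\begin{theorem}[Validity]
\label{thm}
Let Assumption~\ref{ass} hold, and put
$\varepsilon=\bigl(\frac{1+8W}{2n}\bigr)^{1/3}$. For every $n\ge1$, every
$\hat\alpha\in[0,1)$ and every substation $r$,
\[
\PP\bigl(\hat L_k\le Y_{n+1,k}\le\hat U_k\ \text{for all }k\in G_r\bigr)
\ \ge\ 1-\hat\alpha-\tfrac32\varepsilon .
\]
In particular, \eqref{eq:circ} and \eqref{eq:sub} hold whenever
$\hat\alpha\le\alpha-\frac32\varepsilon$.
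\end{theorem}

\begin{remark}
The proof, in Appendix~\ref{app:main}, uses mixing only to bound the
covariances of pairs of calibration indicators. A union bound makes the
dependence between the test score and $\hat Q$ irrelevant. Ties need no
separate treatment. By contrast, the original proof uses
$\PP(F(e_{n+1})\le u)\ge u$ for the score distribution function $F$, which
can fail for discrete scores.
\end{remark}

\subsection{Recovering the Original Nominal Level}

Define
\[
b(d)=1-\frac{1-\alpha}{1-d}-d,\qquad
\delta^3=\frac{W\log^2n}{2n},\qquad
\delta_*^3=\frac{1+4W}{n}\Bigl(3+\frac{\log n}{2\log2}\Bigr)^2 .
\]
Theorem~5.1 of \citet{zz} asserts \eqref{eq:circ} and \eqref{eq:sub} for
$\hat\alpha\le\max\{b(\delta),0\}$. The proof of the lemma it cites derives
the deviation bound with $\delta_*$ and then replaces $\delta_*$ by $\delta$
under an ``$\approx$'' sign \citep[proof of Lemma~B.11]{xjx}.\footnote{Rio's
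mixing coefficients are twice the $w_j$, and his sum includes lag zero.
Accounting for this would only enlarge $\delta_*$.} So the level that the
original argument supports is $b(\delta_*)$. The next two examples show that
the printed statement needs restrictions. Both take $K=R=M=1$ and
$\tilde y_j\equiv0$, so that coverage means $Y_{n+1}\le\hat Q$.

\begin{example}[Independent Counts]
\label{ex:iid}
Let the $Y_j$ be independent and uniform on $\{1,\dots,D\}$, so that
Assumption~\ref{ass} holds for every $W\ge0$. At any level $\hat\alpha$,
coverage is at most $\PP(Y_{n+1}\le\max_{j\le n}Y_j)$, which tends to
$n/(n+1)$ as $D\to\infty$. Thus no level is valid if $\alpha<1/(n+1)$ and $D$
is large. The printed statement always admits $\hat\alpha=0$, so its
truncation at zero must be dropped. Moreover,
$b(\delta)=\{(1-\delta)^2-(1-\alpha)\}/(1-\delta)$ is positive for some
$\alpha<1/(n+1)$ both when $\delta$ is slightly above $1$ and when
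$\delta\le1/(2n+2)$. The statement therefore fails in these cases too, which
include $n=1$ and $W=0$.
\end{example}

\begin{example}[Two Calibration Windows]
\label{ex:chain}
Let $(Y_j)$ be the stationary Markov chain on $\{1,\dots,D\}$ that, with
equal probabilities, either advances by one modulo $D$ or is redrawn
uniformly. It goes $j$ steps without a redraw with probability $2^{-j}$.
Hence the covariance of two events at lag $j$ is $2^{-j}$ times a covariance
of two $[0,1]$-valued variables. This gives $w_j\le2^{-j}/4$, and we may take
$W=1/4$. For $n=2$ and $\alpha=0.55$, we have $\delta<0.311$ and
$b(\delta)>0.03$. Averaging over the four patterns of two steps shows that,
as $D\to\infty$,
\[
\PP\bigl(Y_3\le\max\{Y_1,Y_2\}\bigr)\to
\tfrac14\bigl(\tfrac23+\tfrac12+\tfrac12+0\bigr)=\tfrac5{12}<1-\alpha .
\]
\end{example}

The following corollary is a matter of arithmetic, carried out in
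Appendix~\ref{app:cor}.

\begin{corollary}[Original Level]
\label{cor}
Under Assumption~\ref{ass}, guarantees \eqref{eq:circ} and \eqref{eq:sub}
hold in each of the following cases.
\begin{enumerate}
\item[(a)] $\delta_*<1$ and $0\le\hat\alpha\le b(\delta_*)$.
\item[(b)] $\delta<1$, $0\le\hat\alpha\le b(\delta)$, and
  $(2-\alpha)^3\,W\log^2n\ge27(W+\frac18)$.
\item[(c)] $\delta<1$, $0\le\hat\alpha\le b(\delta)$, and $n\ge2$,
  $W\ge\frac14$, $\alpha\le\frac12$.
\end{enumerate}
\end{corollary}

Part~(a) is the original theorem with its constant corrected. Part~(b) gives
the printed constant for every $W>0$ and every $\alpha$ once $n$ is large.
Part~(c) needs no large sample, and Examples~\ref{ex:iid} and~\ref{ex:chain}
show that none of its conditions on $n$, $W$ and $\alpha$ can simply be
omitted. Theorem~\ref{thm} itself is considerably stronger. For
$\alpha=0.1$ and $W=1/4$ it supplies a valid level from $n=5063$ on, whereas
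$b(\delta)$ is negative for all $2\le n\le10^5$.

As $W\to0$ with $n$ fixed, $\delta$ vanishes, while $\delta_*$ and
$\varepsilon$ do not. The printed statement then goes beyond its own proof.
For completeness, we treat this regime in Appendix~\ref{app:prop}.

\begin{proposition}[Nearly Independent Residuals]
\label{prop}
Under Assumption~\ref{ass}, for $1\le\ell\le n$,
\begin{equation}
\label{eq:rank}
\PP\bigl(e_{n+1}\le e_{(\ell)}\bigr)\ \ge\
\frac{\ell}{n+1}-4\Bigl(\frac Wn\Bigr)^{1/3}.
\end{equation}
Consequently, if $n\ge10^5$ and $\frac1{n+1}\le\delta<1$, then
\eqref{eq:circ} and \eqref{eq:sub} hold for every $\alpha$ and all
$0\le\hat\alpha\le b(\delta)$.
\end{proposition}

By Example~\ref{ex:iid}, the lower limit on $\delta$ is optimal up to a
factor of two.

\section{Conclusion}

The validity of \texttt{HPCP} at both grid levels follows from a
deterministic implication, a union bound and one variance calculation. The
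resulting margin has no logarithm and is always smaller than the one that the
uniform deviation argument supports.

The analysis has two limitations. ($i$) We do not determine the exact set of
parameters for which the printed constant is valid. For $\delta<1$ and
outside Corollary~\ref{cor}(b), we leave open the window
$\frac1{2n+2}<\delta<\frac1{n+1}$, and we do not classify the cases with
$n<10^5$, some of which are false. Theorem~\ref{thm} holds throughout these
ranges. ($ii$) Like the original theorem, our results concern the empirical
quantile and do not cover the weighted quantile adjustment that \citet{zz}
use in practice.

\begin{thebibliography}{9}

\bibitem[Barber and Pananjady(2026)]{bp}
R.~F. Barber and A.~Pananjady.
Predictive inference for time series: why is split conformal effective
despite temporal dependence?
\emph{Algorithmic Learning Theory}, PMLR 313:1--24, 2026.

\bibitem[Oliveira et~al.(2024)]{oliveira}
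R.~I. Oliveira, P.~Orenstein, T.~Ramos, and J.~V. Romano.
Split conformal prediction and non-exchangeable data.
\emph{Journal of Machine Learning Research}, 25(225):1--38, 2024.

\bibitem[Rio(1995)]{rio95}
E.~Rio.
About the Lindeberg method for strongly mixing sequences.
\emph{ESAIM: Probability and Statistics}, 1:35--61, 1995.

\bibitem[Rio(2017)]{rio17}
E.~Rio.
\emph{Asymptotic Theory of Weakly Dependent Random Processes}.
Springer, 2017.

\bibitem[Serfling(1980)]{serfling}
R.~J. Serfling.
\emph{Approximation Theorems of Mathematical Statistics}. Wiley, 1980.

\bibitem[Xu and Xie(2023)]{xx}
C.~Xu and Y.~Xie.
Conformal prediction for time series.
\emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 2023.
arXiv:2010.09107.

\bibitem[Xu et~al.(2024)]{xjx}
C.~Xu, H.~Jiang, and Y.~Xie.
Conformal prediction for multi-dimensional time series by ellipsoidal sets.
\emph{International Conference on Machine Learning}, 2024. arXiv:2403.03850.

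\bibitem[Zhai et~al.(2026)]{zcw}
P.~S. Zhai, M.~Cheng, and W.~B. Wu.
Conformal coverage of time series: validity and inference.
arXiv:2609.33868, 2026.

\bibitem[Zhou and Zhu(2024)]{zz}
W.~Zhou and S.~Zhu.
Hierarchical probabilistic conformal prediction for distributed energy
resources adoption. arXiv:2411.12193, 2024.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm}}
\label{app:main}

The scores share one distribution. For $0<t<1$, its quantile
$q(t)=\min\{x:\PP(e_1\le x)\ge t\}$ satisfies
\begin{equation}
\label{eq:quant}
\PP\bigl(e_j<q(t)\bigr)\ \le\ t\ \le\ \PP\bigl(e_j\le q(t)\bigr).
\end{equation}

\begin{proof}
\emph{Step 1: the hierarchy.} If $e_{n+1}\le\hat Q$, then some $m$ has
$|Y_{n+1,k}-\tilde y^{(m)}_{n+1,k}|\le\hat Q$ for all $k\in G_r$. Hence
$\hat L_k\le Y_{n+1,k}\le\hat U_k$ for all $k\in G_r$, and summing over $k$
gives the event in \eqref{eq:sub}. So it suffices to show that
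$\PP(e_{n+1}\le\hat Q)\ge1-\hat\alpha-\frac32\varepsilon$.

\emph{Step 2: one threshold.} Put $t=1-\hat\alpha-\varepsilon<1$. We may
assume $t>0$, since otherwise the claim is trivial. Let $q=q(t)$ and
$N=\sum_{j=1}^n\one\{e_j<q\}$, so that $\EE N\le nt$ by \eqref{eq:quant}. If
$\hat Q<q$, then $N\ge n(1-\hat\alpha)\ge\EE N+n\varepsilon$. By
\eqref{eq:quant} and Chebyshev's inequality,
\[
\PP(e_{n+1}\le\hat Q)\ \ge\ \PP(e_{n+1}\le q)-\PP(\hat Q<q)
\ \ge\ t-\frac{\Var N}{n^2\varepsilon^2}.
\]

\emph{Step 3: the variance.} Each indicator in $N$ has variance at most
$1/4$. Two of them at lag $j$ have covariance at most $w_j$, by the
definition of $w_j$. Therefore
$\Var N\le n(\frac14+2W)=\frac12n^2\varepsilon^3$, and the last display is at
least $t-\frac12\varepsilon=1-\hat\alpha-\frac32\varepsilon$.
\end{proof}

\section{Proof of Corollary~\ref{cor}}
\label{app:cor}

\begin{proof}
For $0\le d<1$, the inequality $1/(1-d)\ge1+d$ gives
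$b(d)\le\alpha-(2-\alpha)d$. By Theorem~\ref{thm}, every level in $[0,b(d)]$
is thus valid once $(2-\alpha)d\ge\frac32\varepsilon$, that is, once
\[
2n(2-\alpha)^3d^3\ \ge\ 27\bigl(W+\tfrac18\bigr).
\]
For $d=\delta_*$, the left side is at least $18(1+4W)$, which proves (a). For
$d=\delta$, this is the hypothesis of (b).

In case (c), $b(\delta)\ge0$ means $(1-\delta)^2\ge1-\alpha\ge\frac12$. Hence
$\delta<0.3$ and $(\log^2n)/n\le8\delta^3<0.22$. On $[2,32]$ the function
$(\log^2x)/x$ rises and then falls, and it exceeds $0.24$ at both ends. So
$n>32$ and $\log^2n>12$. It follows that
$(2-\alpha)^3W\log^2n\ge27\cdot\frac32W\ge27(W+\frac18)$, and (b) applies.
\end{proof}

\section{Proof of Proposition~\ref{prop}}
\label{app:prop}

Write $N_j(q)=\sum_{i=1}^j\one\{e_i<q\}$ and $\Delta g(x)=g(x+1)-g(x)$. We
need one covariance bound.

\begin{lemma}
\label{lem}
Let $g:\mathbb Z\to\mathbb R$ satisfy $u\le\Delta g\le v$, where
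$u\le0\le v$. Then $|\Cov(g(N_j(q)),\one_B)|\le(v-u)W$ for every $j\ge0$ and
$B\in\sigma(e_{j+1})$.
\end{lemma}

\begin{proof}
The increment $X_i=g(N_i(q))-g(N_{i-1}(q))$ lies in $[u,v]$ and is determined
by $e_1,\dots,e_i$. Writing $X_i=u+\int_u^v\one\{X_i>s\}\,ds$ gives
$|\Cov(X_i,\one_B)|\le(v-u)w_{j+1-i}$. Now sum over $1\le i\le j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Put $\eta=(W/n)^{1/3}$. We may assume $0<\eta<1/4$, since \eqref{eq:rank} is
trivial for larger $\eta$ and follows for $W=0$ by letting $W\downarrow0$.

\emph{Step 1: smoothing.} Let $h=\lceil2n\eta\rceil$, let $V,V'$ be
independent and uniform on $\{0,\dots,h-1\}$, and set
$\phi(x)=\PP(x+V+V'<\ell)$. Since $V+V'$ has a triangular distribution,
\[
0\le\phi(x)\le\one\{x<\ell\},\qquad -h^{-1}\le\Delta\phi\le0,\qquad
|\Delta^2\phi|\le h^{-2}.
\]
The function $\psi(\theta)=\EE\,\phi(\Bin(n,\theta))$ is nonincreasing, with
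values in $[0,1]$. Each binomial probability integrates to $1/(n+1)$ over
$\theta$, so
\begin{equation}
\label{eq:int}
\int_0^1\psi=\frac1{n+1}\sum_{x=0}^n\phi(x)
=\frac{\EE(\ell-V-V')^+}{n+1}\ge\frac{\ell-(h-1)}{n+1}
\ge\frac{\ell}{n+1}-2\eta .
\end{equation}

\emph{Step 2: replacement.} Fix $t\in(0,1)$. Let $N_j=N_j(q(t))$ and
$\theta=\PP(e_1<q(t))\le t$, and define
$\phi_j(x)=\EE\,\phi(x+\Bin(n-j,\theta))$. Then $\phi_n=\phi$,
$\phi_0(0)=\psi(\theta)$ and $\phi_{j-1}=\phi_j+\theta\Delta\phi_j$. Hence
\[
\EE\phi_j(N_j)-\EE\phi_{j-1}(N_{j-1})
=\Cov\bigl(\Delta\phi_j(N_{j-1}),\one\{e_j<q(t)\}\bigr)\ge-2W/h^2,
\]
by Lemma~\ref{lem} with $g=\Delta\phi_j$. Summing over $j$ and using
$2nW/h^2\le\eta/2$, we get
\begin{equation}
\label{eq:repl}
\EE\,\phi\bigl(N_n(q(t))\bigr)\ \ge\ \psi(\theta)-\eta/2\ \ge\ \psi(t)-\eta/2 .
\end{equation}

\emph{Step 3: the test score.} Let $J=\lceil1/\eta\rceil-1$ and
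$q_0=-\infty$. For $1\le i\le J$, let $q_i=q(i\eta)$ and
$B_i=\{q_{i-1}<e_{n+1}\le q_i\}$. These events are disjoint, and on
$B_i\cap\{N_n(q_i)<\ell\}$ we have $e_{n+1}\le q_i\le e_{(\ell)}$. By
Lemma~\ref{lem} with $g=\phi$ and by \eqref{eq:repl},
\[
\PP(e_{n+1}\le e_{(\ell)})
\ge\sum_{i=1}^J\EE\bigl[\one_{B_i}\,\phi(N_n(q_i))\bigr]
\ge\sum_{i=1}^J\PP(B_i)\psi(i\eta)-\frac\eta2-\frac{JW}{h},
\]
where $JW/h\le\eta/2$. By \eqref{eq:quant},
$\PP(B_1)+\dots+\PP(B_i)\ge i\eta$ for each $i$. Since $\psi$ is nonnegative
and nonincreasing, summation by parts gives
\[
\sum_{i=1}^J\PP(B_i)\psi(i\eta)\ \ge\ \eta\sum_{i=1}^J\psi(i\eta)
\ \ge\ \int_\eta^1\psi\ \ge\ \int_0^1\psi-\eta .
\]
Together with \eqref{eq:int}, this proves \eqref{eq:rank}.

Finally, let $n\ge10^5$. Then
$4\eta=(128/\log^2n)^{1/3}\delta\le0.99\,\delta\le\frac n{n+1}\delta$. Take
$\ell=\lceil n(1-\hat\alpha)\rceil$ in \eqref{eq:rank}. If
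$0\le\hat\alpha\le b(\delta)$ and $\frac1{n+1}\le\delta<1$, then
\[
\PP(e_{n+1}\le\hat Q)\ \ge\ \frac n{n+1}(1-\hat\alpha-\delta)
\ \ge\ \frac n{n+1}\cdot\frac{1-\alpha}{1-\delta}\ \ge\ 1-\alpha .
\]
Step~1 of Appendix~\ref{app:main} now gives \eqref{eq:circ} and
\eqref{eq:sub}.
\end{proof}

\end{document}
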